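# Balanced Removal Machines for Online Kernel Learning: A Budget Costs Only a Margin Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limiting the number of support vectors of an online kernel learner leaves a gap between its output and the optimal solution. For the Approximation Vector Machine (AVM), the known bound on this gap is proportional to the cell diameter of a covering. We propose the Balanced Removal Machine (BRM), whose model never has more than $B$ support vectors. For every bounded kernel and convex Lipschitz loss, BRM competes at rate $O(1/T)$ with the unbudgeted optimum of a shifted loss. The shift at an example is proportional to $1/B$ times its distance from a subspace times the mean of that distance. This holds for all subspaces of dimension at most $B/8$, none of which the algorithm needs to know. The resulting gap improves on covering and eigenvalue bounds and has no logarithmic factor. It also depends on the labels: for Hinge loss it vanishes at a finite budget whenever the examples on the wrong side of or near the margin span a finite-dimensional space. A converse, valid for every kernel, shows that the shift is optimal up to constant factors in its size and in the budget.

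**Keywords:** kernel, online learning, budget, sparsity, stochastic gradient descent, convergence analysis

## 1. Introduction

A kernel learner that runs stochastic gradient descent (SGD) may store a new example in every round. On a long stream it must discard or approximate examples, and one would like to know how much accuracy this costs.

Le, Nguyen, Nguyen and Phung (2016) cover the input space with $N$ cells of feature-space diameter $\delta_\Phi$ and replace each example by the core point of its cell. For the $\lambda$-regularized objective $f$, their main result (Theorem 5) gives
$$\mathbb E f(\overline w_T)-f(w^*)\le \frac{H(\log T+1)}{2\lambda T}+\delta_\Phi M^{1/2}W^{1/2},\tag{1}$$
where $H,M,W$ do not depend on $T$. For Hinge loss the last term is of order $\delta_\Phi/\lambda$. Later analyses replace coverings by kernel eigenvalues. Both kinds of bound charge for the whole input distribution, including examples that $w^*$ classifies with room to spare.

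In this paper we propose the *Balanced Removal Machine* (BRM), which combines SGD with a random walk that removes a support vector. Let $V$ be any subspace of dimension at most $B/8$, and let $r_V(x)$ be the distance from the feature vector of $x$ to $V$. For Hinge loss, our main theorem says that the output $\widehat w$ satisfies
$$\mathbb E f(\widehat w)\le \min_u\Big\{\frac\lambda2\|u\|^2+\mathbb E\big(1+\kappa(x)-y\,u(x)\big)_+\Big\}+\frac{13}{\lambda T},\qquad \kappa(x)=O\Big(\frac{r_V(x)\,\mathbb E r_V}{\lambda B}\Big).$$
The budget therefore only raises the required margin from $1$ to $1+\kappa(x)$. Examples in $V$ cost nothing, and neither do examples beyond the raised margin.

Even when the labels are ignored, the gap is $O((\mathbb Er_V)^2/(\lambda B))$. With $O(N)$ support vectors this replaces $\delta_\Phi/\lambda$ by $\delta_\Phi^2/(\lambda N)$. It can also be polynomially smaller than the eigenvalue bounds. The price is arithmetic that is quadratic in the model size, whereas that of AVM is linear.

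Section 2 reviews earlier work, and Sections 3 and 4 fix the problem and the gradient step. Section 5 presents BRM and its guarantees. Section 6 treats particular losses. The proofs are in the appendices.

## 2. Related Work

*Budgeted Online Learning.* Unbiased random removal was used by Zhao et al. (2012), whose regret against a comparator of bounded norm is $O(T/\sqrt B)$. Koppel et al. (2019) prune greedily and bound the model size by a covering number. Li and Liao (2023) bound the size of a projection dictionary under polynomial or exponential eigenvalue decay, and prove regret bounds in terms of kernel alignment. Labels also enter the sparsity bounds of Zhang et al. (2013), through the cumulative loss. Cotter et al. (2013) sparsify a trained classifier while controlling its classification error.

*Nyström Approximation.* Sampling by ridge leverage scores gives dictionaries whose size is the effective dimension times logarithmic factors. Calandriello et al. (2017) do this online. Della Vecchia et al. (2020) treat batch learning with convex Lipschitz losses, and theirs is the closest learning guarantee we know.

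*Core Set.* For a fixed target, offline approximation with squared error $O(\delta_\Phi^2/N)$ goes back to Makovoz (1996). Quadrature with $O(k)$ nodes attains squared error $k^{-1}\sum_{j>k}\mu_j$, where $\mu_j$ are the kernel eigenvalues (Dolbeault et al., 2023), even with positive weights (Neumayer et al., 2026). Carrell et al. (2025) give spectral bounds for thinning. In our setting the coefficients arrive online and depend on earlier removals.

*Randomized Rounding.* We borrow several ideas from this area. Mean-zero walks that stop at a boundary underlie the cube method (Deville and Tillé, 2004). Directions taken from a regularized inverse Gram matrix appear in the Gram–Schmidt walk (Bansal et al., 2018; Harshaw et al., 2019). Bansal (2019) uses covariances dominated by their diagonal, and Cohen et al. (2015) adjust leverage scores one coordinate at a time. To our knowledge, the variance bound against all subspaces (Lemma 16) and the shifted-loss guarantee are new.

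## 3. Problem Setting

Let $\Phi$ be a measurable map from $\mathcal X$ to a separable Hilbert space, with $\|\Phi(x)\|\le1$. Write $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ and $w(x)=\langle w,\Phi(x)\rangle$. We require neither isotropy of $K$ nor compactness of $\mathcal X$. The objective is
$$f(w)=\frac\lambda2\|w\|^2+\mathbb E_{(x,y)\sim\mathbb P}\,\ell(w(x),y),$$
where $\mathbb P$ is a data distribution or the empirical distribution of a training set.

The loss is convex and $G$-Lipschitz in its first argument, and $\ell(0,y)$ is integrable. The minimizer $w^*$ then has norm at most $G/\lambda$. Let $\mathcal W$ be a centered ball of radius $R\le G/\lambda$ that contains $w^*$. Unless stated otherwise, examples are drawn independently from $\mathbb P$.

## 4. Stochastic Gradient Descent Method

Given $(x_t,y_t)$, choose a subgradient $\alpha_t$ of $\ell(\cdot,y_t)$ at $w_t(x_t)$ and form
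$$w'=(1-\lambda\eta_t)w_t-\eta_t\alpha_t\Phi(x_t),\qquad \eta_t=\frac3{\lambda(t+2)}.\tag{2}$$
A model is stored as a list of terms $c_i\Phi(z_i)$ with $c_i\ne0$. Step (2) appends a term when $\alpha_t\neq0$, and repeated inputs are not merged. As in Lacoste-Julien et al. (2012), we give round $t$ weight $t$ to avoid a factor $\log T$.

## 5. Balanced Removal Machines

Throughout, the budget of BRM is $B\ge256$, and
$$n=B+1,\qquad \varepsilon=\frac1{21T},\qquad C_0=1740.$$
We have not optimized the constants.

### 5.1 Residuals and Balanced Moves

**Definition 1** (*residual*). For a finite-dimensional subspace $V$, let $r_V(x)=\operatorname{dist}(\Phi(x),V)$ and $\bar r_V=\mathbb E\,r_V(x)$.

**Definition 2** (*balanced matrix*). For stored points $z_1,\dots,z_n$, let $Q=[K(z_i,z_j)]+\varepsilon^2I$. A positive diagonal matrix $\Lambda=\operatorname{diag}(\Lambda_i)$ is *balanced* if $X=(Q+\Lambda)^{-1}$ satisfies
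$$\tfrac12\le\Lambda_iX_{ii}\le\tfrac34\quad\text{for all }i.$$

Section 5.3 shows that such a matrix always exists and explains how to maintain it.

**Definition 3** (*balanced move*). Let $\Lambda$ be balanced, and write $X=UU^{\mathsf T}$ with $U$ square. For coefficients $c_1,\dots,c_n\neq0$, put
$$s_j=\min_{i:\,U_{ij}\ne0}\frac{|c_i|}{|U_{ij}|},\qquad \sigma^2=\Big(\sum_js_j^{-2}\Big)^{-1}.$$
Draw $j$ with probability $\sigma^2/s_j^2$. Replace $c$ by $c+\Delta$, where $\Delta=\pm s_jUe_j$ with an independent fair sign.

By construction,
$$\mathbb E\Delta=0,\qquad \mathbb E\Delta\Delta^{\mathsf T}=\sigma^2X,\qquad|\Delta_i|\le|c_i|.\tag{3}$$
At least one of the two signs cancels a coefficient. Removing a term therefore takes at most two moves in expectation.

### 5.2 Balanced Removal Machine

**Algorithm 1** (BRM). *Input:* $\lambda,K,B,T,\mathcal W$.

1. Set $w_1=0$.
2. For $t=1,\dots,T$:
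   - Receive $(x_t,y_t)$ and form $w'$ by (2).
   - While $w'$ has $B+1$ terms, apply a balanced move and delete the zero terms.
   - Let $w_{t+1}$ be the projection of $w'$ onto $\mathcal W$.

*Output:* $\widehat w=w_J$, where $J$ is drawn independently with $\Pr(J=t)=2t/(T(T+1))$.

Projection only rescales the coefficients, so every $w_t$ has at most $B$ support vectors. The index $J$ may be drawn in advance.

#### 5.2.1 Analysis for Generic Convex Loss Function

Our main result compares BRM with unbudgeted models whose predictions are shifted in the less favorable direction.

**Theorem 4.** *Let $V$ be any subspace with $\dim V\le B/8$, and put*
$$\kappa(x)=\frac{C_0\,G\,\bar r_V\,r_V(x)}{\lambda B},\qquad f_\kappa(u)=\frac\lambda2\|u\|^2+\mathbb E\max_{\pm}\ell\big(u(x)\pm\kappa(x),y\big).$$
*Then, for every $u\in\mathcal W$,*
$$\mathbb Ef(\widehat w)+\frac\lambda3\,\mathbb E\|w_{T+1}-u\|^2\le f_\kappa(u)+\frac{13G^2}{\lambda T}.$$

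Let $\mathrm{Gap}$ denote the infimum of $f_\kappa(w^*)-f(w^*)$ over these subspaces. Then
$$\mathbb Ef(\widehat w)-f(w^*)\le\frac{13G^2}{\lambda T}+\mathrm{Gap}.$$
We first bound the gap without using the labels.

**Corollary 5.** *Let $k=\lfloor B/8\rfloor$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbb E[\Phi(x)\otimes\Phi(x)]$.*

*i) We have*
$$\mathrm{Gap}\le\frac{C_0G^2}{\lambda B}\inf_{\dim V\le k}\bar r_V^{\,2}\le\frac{C_0G^2}{\lambda B}\sum_{j>k}\mu_j.$$

*ii) If $\Phi(\mathcal X)$ is covered by $N\le k$ cells of diameter at most $\delta_\Phi$, then $\mathrm{Gap}\le C_0G^2\delta_\Phi^2/(\lambda B)$.*

*iii) Let $d_{\rm eff}=\sum_j\mu_j/(\mu_j+1/T)$. If $B\ge16d_{\rm eff}+8$, then $\mathbb Ef(\widehat w)-f(w^*)\le231G^2/(\lambda T)$.*

**Remark 6.** The first bound in i) can be polynomially smaller than the second. Take orthonormal features with probabilities proportional to $j^{-1-s}$, where $s>0$. Both $\mu_B$ and $B^{-1}\sum_{j>k}\mu_j$ are of order $B^{-1-s}$. The span of the first $k$ features gives $\bar r_V^{\,2}/B=O(B^{-1-2s})$.

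**Remark 7.** AVM may approximate each example only with probability $p$, decided by an independent coin, which multiplies the gap in (1) by $p$. If BRM likewise stores the other examples outside its budget, both factors in Lemma 16 are multiplied by $p$. Theorem 4 then holds with $p^2\kappa$ in place of $\kappa$.

The eigenvalue bound does not need random data.

**Theorem 8.** *Fix any sequence $(x_t,y_t)_{t\le T}$, and let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of its kernel matrix. Put $f_t(w)=\frac\lambda2\|w\|^2+\ell(w(x_t),y_t)$. For every $u\in\mathcal W$,*
$$\mathbb E\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)\le\frac{G^2}\lambda\Big(1+6\ln(T+1)+\frac{C_0}B\sum_{j>B/8}\nu_j\Big).$$

#### 5.2.2 Analysis for Hinge and Smooth Loss Functions

We now use the labels.

**Corollary 9.** *Let $\kappa$ be as in Theorem 4.*

*i) If $\ell'(\cdot,y)$ is $L$-Lipschitz, then $\mathrm{Gap}\le\mathbb E\big[\kappa(x)|\ell'(w^*(x),y)|+\frac L2\kappa(x)^2\big]$.*

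*ii) For Hinge loss, $\mathrm{Gap}\le\mathbb E\big[\kappa(x)\,\mathbb I\{y\,w^*(x)<1+\kappa(x)\}\big]$.*

*iii) For Hinge loss, let $\tau>0$. Suppose that $V$ contains $\Phi(x)$ for almost every example with $y\,w^*(x)<1+\tau$, and that $r_V\le\delta$ almost surely ($\delta=1$ is always valid). If $B\ge\max\{8\dim V,\ C_0\delta^2/(\lambda\tau)\}$, then*
$$\mathbb Ef(\widehat w)-f(w^*)\le\frac{13}{\lambda T}\quad\text{for every }T.$$

**Remark 10.** No bound that depends only on the kernel and the input distribution can give iii). Let $\lambda\le1/8$ and $B\ge525/\lambda$, and take orthonormal vectors $a,a',a_1,\dots,a_{2B}$. Put mass $1/4$ on each of $(a\pm\sqrt3a')/2$, and mass $1/(4B)$ on each $(4a+3a_i)/5$.

If all labels are $+1$, then $w^*=2a$, as the subgradient $-8\lambda$ at the first two points certifies. The other points have margin $8/5$. For $V=\operatorname{span}(a,a')$, the shift is $0$ at the first two points and at most $3/5$ elsewhere. Hence $\mathrm{Gap}=0$.

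Now label the first two points by fair coins, and give half of the others the label $-1$. We have $f(w)\ge1-\langle w,\mathbb E[y\Phi(x)]\rangle+\frac\lambda2\|w\|^2$, with equality at the minimizer $\frac3{20\lambda B}\sum_iy_ia_i$ of the right side. A model supported on $B$ data points misses at least $B$ of the $a_i$. Its excess objective is therefore at least $9/(800\lambda B)$, although the inputs are unchanged.

| Method | Mode | Sufficient model size |
|---|---|---|
| AVM (Le et al., 2016) | online | covering number at $\delta_\Phi\approx(\log T)/T$ |
| Zhao et al. (2012) | online | $T$ |
| Della Vecchia et al. (2020) | batch | $O(d_{\rm eff}\log T)$ |
| BRM, Corollary 5 | online | $O(1+d_{\rm eff})$ |
| BRM, under Corollary 9 iii) | online | $O(1+\dim V+\delta^2/(\lambda\tau))$, independent of $T$ |

*Table 1: Model size at which each analysis recovers its unbudgeted rate. The second and third rows concern the unregularized loss.*

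#### 5.2.3 Lower Bound of Model Size

The next theorem shows that distance to a subspace is the right quantity, even for offline methods with unlimited computation. For finitely supported $\mathbb P$, let $\mathrm{opt}_B(\mathbb P)$ be the least value of $f(w)-f(w^*)$ over linear combinations of at most $B$ feature vectors from the support.

**Theorem 11.** *Fix any kernel as in Section 3 and any $B\ge1$. Use the $\ell_1$ loss with real labels and any $\lambda>0$, or Hinge loss with $\lambda\ge1$. Let $\pi:\mathcal X\to\mathbb R$ satisfy $\inf\pi>0$, and suppose that*
$$\mathrm{opt}_B(\mathbb P)\le(\mathbb E_{\mathbb P}\,\pi(x))^2/\lambda\quad\text{for every finitely supported }\mathbb P.\tag{4}$$
*Then some subspace $V$ with $\dim V<3B$ satisfies $r_V(x)\le840\sqrt B\,\pi(x)$ for all $x$.*

**Remark 12.** Suppose a method that keeps $B$ data points satisfies Theorem 4, for all $\mathbb P$ and $T$, with the shift $\pi(x)\mathbb E\pi/\lambda$. Letting $T\to\infty$ gives (4). By Theorem 11, BRM with budget $\max\{256,24B\}$ then has a shift at most a constant times larger *at every point*, without knowing $\pi$.

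Constant $\pi$ gives the worst case. With $\mathsf d_k=\inf_{\dim V\le k}\sup_xr_V(x)$, we obtain
$$\sup_{\mathbb P}\mathrm{opt}_B(\mathbb P)\ge\frac{\mathsf d_{3B}^2}{840^2\lambda B},\qquad\text{while}\qquad \mathrm{Gap}\le\frac{C_0\,\mathsf d_{\lfloor B/8\rfloor}^2}{\lambda B}.$$

### 5.3 Construction of Balanced Matrices and Complexity Analysis

For the current list of stored points, write $X_{ii}=1/(\Lambda_i+d_i)$. By the Schur complement formula,
$$d_i=\min_{v:\,v_i=1}\Big(v^{\mathsf T}Qv+\sum_{j\ne i}\Lambda_jv_j^2\Big)\in[\varepsilon^2,2],$$
which does not depend on $\Lambda_i$. Balance means that $d_i\le\Lambda_i\le3d_i$ for all $i$.

**Algorithm 2** (balancing). Keep $\Lambda$ between rounds. Give each new point the value $\Lambda_i=2d_i$. Then, while some $\Lambda_i\notin[d_i,3d_i]$, reset that entry to $2d_i$.

**Theorem 13.** *Algorithm 2 makes $O(T\log(T+1))$ resets in total. BRM stores at most $B+1$ inputs and $O(B^2)$ numbers. Per round it uses at most $B+1$ kernel evaluations and, amortized and in expectation, $O(B^2\log(T+1))$ real arithmetic operations, including square roots.*

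## 6. Suitability of Loss Functions

Hinge, smooth Hinge, Logistic, $\ell_1$ and insensitive losses have $G=1$. The remaining cases treated by Le et al. are covered as follows.

- **$\ell_2$ loss.** For $\ell(z,y)=\frac12(z-y)^2$ and $|y|\le y_{\max}$, take $R=y_{\max}\min(\lambda^{-1},\lambda^{-1/2})$ and $G=R+y_{\max}$.
- **Their growth condition.** If $K(x,x)=1$ and loss gradients have norm at most $A_0\|w\|^{1/2}+B_0$, take $R=B_0/\lambda$ and $G=A_0\sqrt R+B_0$.

In both cases $\|w^*\|\le R\le G/\lambda$. This follows from $\lambda\|w^*\|\le\|f'(0)\|$ and, for $\ell_2$ loss, $f(w^*)\le f(0)$.

Now replace $\ell(\cdot,y)$ by the supremum of its tangent lines at points of $[-R,R]$. The new loss is convex, $G$-Lipschitz and at most $\ell$, and it equals $\ell$ on $[-R,R]$. Neither the algorithm nor $f|_{\mathcal W}$ changes, so the upper bounds apply.

## 7. Conclusion

Under balanced removal, a hard budget costs no more than a shift of the comparator's predictions. This improves the AVM gap, removes the logarithm from effective-dimension model sizes, and eliminates the gap under a margin condition. The lower bound concerns support vectors taken from the data, and for Hinge loss it assumes $\lambda\ge1$. We leave open whether the upper bounds are attainable at a cost linear in $B$.

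## Appendix A. Proofs Regarding Balanced Moves

Fix $V$ with $k=\dim V\le B/8$. Put $\rho(x)=r_V(x)+\varepsilon$, $\rho_i=\rho(z_i)$ and $\beta=4/n\le1/64$.

**Lemma 14.** *If $\Lambda$ is balanced and $h_1,\dots,h_n\ge1$, then*
$$\sum_i\frac{\rho_i^2}{\Lambda_ih_i^2}\ge\frac n8\prod_ih_i^{-\beta}.$$

*Proof.* Let $Q'=\Lambda^{-1/2}Q\Lambda^{-1/2}$ and $M=(I+Q')^{-1}$, so that $M_{ii}=\Lambda_iX_{ii}$. For any index set $S$, the Schur complement formula gives $M_{SS}\succeq(I+Q'_{SS})^{-1}$.

Split each feature into its components in $V$ and $V^\perp$. This writes $Q'_{SS}$ as a sum of two positive semidefinite matrices, one of rank at most $k$ and one of trace at most $\sum_{i\in S}\rho_i^2/\Lambda_i$. Let $\nu_j$ be the eigenvalues of $Q'_{SS}$ in decreasing order. By Weyl's inequality,
$$\frac{|S|}4\le\sum_{i\in S}(1-M_{ii})\le\sum_j\frac{\nu_j}{1+\nu_j}\le k+\sum_{j>k}\nu_j\le k+\sum_{i\in S}\frac{\rho_i^2}{\Lambda_i}.$$

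Order the indices so that $h_1\le\dots\le h_n$. The sum of the first $j$ numbers $\rho_i^2/\Lambda_i$ is at least $(j-4k)_+/4$. Put $m=n-4k\ge n/2$. Summation by parts and the AM–GM inequality give
$$\sum_i\frac{\rho_i^2}{\Lambda_ih_i^2}\ge\frac14\sum_{i>4k}h_i^{-2}\ge\frac m4\prod_{i>4k}h_i^{-2/m}\ge\frac n8\prod_ih_i^{-\beta}.\qquad\blacksquare$$

For $\theta>0$, define the potential of a list of at most $n$ terms by
$$\Psi(c)=\prod_i\big(1+|c_i|\rho_i/\theta\big)^\beta\ge1.$$
Its expected decrease pays for the variance of a move.

**Lemma 15.** *A balanced move satisfies*
$$\mathbb E\Psi(c+\Delta)+\frac1{20n\theta^2}\,\mathbb E\Big\|\sum_i\Delta_i\Phi(z_i)\Big\|^2\le\Psi(c).$$

*Proof.* Put $h_i=1+|c_i|\rho_i/\theta$ and $\zeta_i=\operatorname{sign}(c_i)\Delta_i\rho_i/(\theta h_i)$. By (3), $|\zeta_i|<1$ and the move replaces $h_i$ by $h_i(1+\zeta_i)$. Let
$$S_1=\sum_i\zeta_i,\qquad S_2=\sum_i\zeta_i^2,\qquad F=\frac{\sigma^2}{\theta^2}\sum_i\frac{\rho_i^2}{\Lambda_ih_i^2}.$$
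Since $X\preceq\Lambda^{-1}$ and $X_{ii}\ge1/(2\Lambda_i)$, (3) gives $\mathbb ES_1^2\le F$ and $\mathbb ES_2\ge F/2$.

We have $\ln(1+\zeta)\le\zeta-\zeta^2/4$ on $(-1,1)$. Averaging over the sign of the move therefore gives
$$\frac{\mathbb E\Psi(c+\Delta)}{\Psi(c)}\le\mathbb E\big[\cosh(\beta S_1)e^{-\beta S_2/4}\big]\le\mathbb E\big[\cosh(\beta S_1)-1+e^{-\beta S_2/4}\big].$$
Here $|\beta S_1|\le4$ and $\beta S_2/4\le1$. We use $\cosh x-1\le\frac53x^2$ on $[-4,4]$ and $e^{-x}\le1-\frac58x$ on $[0,1]$. The right side is then at most
$$1-\beta F\Big(\frac5{64}-\frac{5\beta}3\Big)\le1-\frac{\beta F}{20}.$$
Lemma 14 gives $F\Psi(c)\ge n\sigma^2/(8\theta^2)$, so the expected decrease of $\Psi$ is at least $\sigma^2/(40\theta^2)$. Finally,
$$\mathbb E\Big\|\sum_i\Delta_i\Phi(z_i)\Big\|^2\le\sigma^2\operatorname{tr}(XQ)=\sigma^2\sum_i(1-\Lambda_iX_{ii})\le\frac{n\sigma^2}2.\qquad\blacksquare$$

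Let $\gamma_t=t(t+1)$ and $\Gamma_t=\sum_{s\le t}\gamma_s=t(t+1)(t+2)/3$. Let $v_t$ be the expected sum of the squared feature-space lengths of the moves in round $t$, and put $P_t=\sum_{s\le t}\lambda^2\Gamma_s^2v_s$.

**Lemma 16.** *Let $m_s=\mathbb E[|\alpha_s|\rho(x_s)]$. Suppose that the conditional expectation of $|\alpha_s|\rho(x_s)$ given the earlier rounds is at most a constant $\bar m_s>0$. Then*
$$P_t\le\frac{870}B\Big(\sum_{s\le t}\gamma_s\bar m_s\Big)\Big(\sum_{s\le t}\gamma_sm_s\Big).$$

*Proof.* Fix $t$, and put $A=\sum_{s\le t}\gamma_s\bar m_s$ and $\theta=\beta A$. From the gradient step of round $s$ to the end of that round, evaluate $\Psi$ on the coefficients multiplied by $\lambda\Gamma_s$. Let $\Psi_s$ be its value at the end of the round, with $\Psi_0=1$.

We have $\Gamma_s(1-\lambda\eta_s)=\Gamma_{s-1}$ and $\lambda\Gamma_s\eta_s=\gamma_s$. The gradient step thus leaves the old scaled coefficients unchanged and appends $-\gamma_s\alpha_s$. As $(1+x)^\beta\le1+\beta x$, it multiplies $\Psi$ by at most $1+\gamma_s|\alpha_s|\rho(x_s)/A$.

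Balanced moves commute with scaling, so Lemma 15 applies to each of them. It extends to the whole while loop by stopping after $j$ moves and letting $j\to\infty$ with Fatou's lemma. Projection cannot increase $\Psi$.

Consequently $Y_s=\mathbb E\Psi_s-1+P_s/(20n\theta^2)$ satisfies
$$Y_s\le Y_{s-1}+\frac{\gamma_s}A\,\mathbb E\big[\Psi_{s-1}|\alpha_s|\rho(x_s)\big]\le\Big(1+\frac{\gamma_s\bar m_s}A\Big)Y_{s-1}+\frac{\gamma_sm_s}A.$$
For the second inequality, write $\Psi_{s-1}=1+(\Psi_{s-1}-1)$ and condition on the earlier rounds in the second term. Since $Y_0=0$, we obtain $Y_t\le(e/A)\sum_{s\le t}\gamma_sm_s$. Hence
$$P_t\le20n\theta^2Y_t\le\frac{320e}n\,A\sum_{s\le t}\gamma_sm_s,$$
and $320e<870$. ∎

**Proof of Theorem 13.** Let $\mathcal E=\ln\det(Q+\Lambda)-\frac23\sum_i\ln\Lambda_i$, with $\mathcal E=0$ for the empty list. Its value exceeds that of the list without point $i$ by
$$\ln(d_i+\Lambda_i)-\tfrac23\ln\Lambda_i=\varphi(\Lambda_i/d_i)+\tfrac13\ln d_i,\qquad \varphi(x)=\ln(1+x)-\tfrac23\ln x.$$
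The function $\varphi$ decreases on $(0,2]$ and increases afterwards, and $\min\{\varphi(1),\varphi(3)\}-\varphi(2)>1/60$. Each reset therefore lowers $\mathcal E$ by more than $1/60$.

At all times $d_i\in[\varepsilon^2,2]$ and $\Lambda_i\in[2\varepsilon^2,4]$. An insertion or deletion thus changes $\mathcal E$ by $O(\log(1/\varepsilon))$. At any moment, deleting all stored points would return $\mathcal E$ to $0$, after at most $2T$ insertions and deletions in total. This bounds the number of resets and proves termination.

It remains to maintain $U$ in $O(B^2)$ operations per change. Put $z=U^{\mathsf T}e_i$.

- By the Sherman–Morrison formula, a reset changes $X$ to $U(I+azz^{\mathsf T})U^{\mathsf T}$ for a scalar $a$. The middle factor has a square root of the form $I+a'zz^{\mathsf T}$.
- A deletion is the case $a=-1/\|z\|^2$, which makes row $i$ zero. A Householder reflection taking $z$ to a coordinate axis also makes one column zero. Both are dropped.
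- An insertion pads $X$ with zeros and adds a positive semidefinite rank-one matrix, which supplies one new column.

Each move and each projection also costs $O(B^2)$ when the Gram matrix is cached. ∎

## Appendix B. Proofs Regarding Convergence Analysis

Fix $u\in\mathcal W$, and put
$$D_t=\mathbb E\|w_t-u\|^2,\qquad L_t=\mathbb E\Big[\frac\lambda2\|w_t\|^2-\frac\lambda2\|u\|^2+\alpha_t\big(w_t(x_t)-u(x_t)\big)\Big].$$

**Lemma 17.** *Suppose that $P_t\le\Gamma_t\sum_{s\le t}\gamma_sb_s$ for all $t\le T$, where $b_s\ge0$. For either choice of weights $\omega_t\equiv1$ or $\omega_t=t$,*
$$\sum_t\omega_tL_t+\frac\lambda6\,\omega_T(T+2)D_{T+1}\le\frac{6G^2}\lambda\sum_t\frac{\omega_t}{t+2}+\frac2\lambda\sum_t\omega_tb_t.$$

*Proof.* Let $g_t=\lambda w_t+\alpha_t\Phi(x_t)$, so that $\|g_t\|\le2G$. Moves have conditional mean zero, and projection does not increase the distance to $u$. Applying Fatou's lemma to the while loop gives
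$$D_{t+1}\le\mathbb E\|w_t-\eta_tg_t-u\|^2+v_t.$$
Since $\mathbb E\langle g_t,w_t-u\rangle=L_t+\lambda D_t/2$, it follows that
$$L_t\le\frac\lambda6\big[(t-1)D_t-(t+2)D_{t+1}\big]+\frac{6G^2}{\lambda(t+2)}+\frac{v_t}{2\eta_t}.$$
Multiply by $\omega_t$ and sum. The coefficients of $D_1,\dots,D_T$ are nonpositive, so only the variance terms remain to be bounded.

Let $q_t=\omega_t/(2\gamma_t\Gamma_t)$. Then $\lambda\omega_tv_t/(2\eta_t)=q_t(P_t-P_{t-1})$. Because $q_t$ is positive and decreasing, summation by parts allows us to replace $P_t$ by its upper bound. This gives
$$\lambda\sum_t\frac{\omega_tv_t}{2\eta_t}\le\sum_sb_s\Big(\frac{\omega_s}2+\gamma_s\sum_{t>s}\frac{\omega_t}{2\Gamma_t}\Big)\le2\sum_s\omega_sb_s.$$
The last step uses $\omega_t\le\omega_st/s$ for $t>s$, and $\sum_{t>s}t/\Gamma_t\le3/(s+2)$. ∎

**Proof of Theorem 4.** Lemma 16 applies with $\bar m_s=G(\bar r_V+\varepsilon)$. We may therefore take $b_s=870G(\bar r_V+\varepsilon)m_s/B$ in Lemma 17. Since $r_V\le1$,
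$$(\bar r_V+\varepsilon)m_s\le\bar r_V\,\mathbb E[|\alpha_s|r_V(x_s)]+3G\varepsilon.$$
Together with $3C_0/B\le21$, this yields
$$\frac{2b_s}\lambda\le\mathbb E[|\alpha_s|\kappa(x_s)]+\frac{G^2}{\lambda T}.$$

The subgradient inequality, evaluated at $u(x_t)+\operatorname{sign}(\alpha_t)\kappa(x_t)$, gives
$$\alpha_t\big(w_t(x_t)-u(x_t)\big)-|\alpha_t|\kappa(x_t)\ge\ell(w_t(x_t),y_t)-\max_\pm\ell\big(u(x_t)\pm\kappa(x_t),y_t\big).$$
As $w_t$ is independent of $(x_t,y_t)$, we obtain
$$L_t-\frac{2b_t}\lambda\ge\mathbb Ef(w_t)-f_\kappa(u)-\frac{G^2}{\lambda T}.$$
Apply Lemma 17 with $\omega_t=t$ and divide by $T(T+1)/2$. The coefficient of $D_{T+1}$ is at least $\lambda/3$, and the first term on the right is at most $12G^2/(\lambda T)$. ∎

**Proof of Corollary 5.** Lipschitz continuity gives
$$f_\kappa(w^*)-f(w^*)\le G\,\mathbb E\kappa=\frac{C_0G^2\bar r_V^{\,2}}{\lambda B}.$$
For the span of the first $k$ eigenvectors, $\bar r_V^{\,2}\le\mathbb Er_V^2=\sum_{j>k}\mu_j$, which proves i). For ii), let $V$ be spanned by one point from each cell.

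For iii), at most $2d_{\rm eff}\le k$ eigenvalues exceed $1/T$. The others sum to at most $2d_{\rm eff}/T\le B/(8T)$. Finally, $13+C_0/8\le231$. ∎

**Proof of Theorem 8.** Let $V$ be spanned by the first $\lfloor B/8\rfloor$ eigenvectors of $\sum_t\Phi(x_t)\otimes\Phi(x_t)$. Then $\sum_tr_V(x_t)^2=\sum_{j>B/8}\nu_j$.

Apply Lemma 16 with $\bar m_s=G\rho(x_s)\ge m_s$. By the Cauchy–Schwarz inequality, Lemma 17 holds with
$$b_s=\frac{870G^2\rho(x_s)^2}B\le\frac{870G^2(r_V(x_s)^2+3\varepsilon)}B.$$
Take $\omega_t\equiv1$, and use $L_t\ge\mathbb E[f_t(w_t)-f_t(u)]$ and $\sum_t1/(t+2)\le\ln(T+1)$. ∎

**Proof of Corollary 9.** Part i) follows from $\ell(z\pm\kappa,y)\le\ell(z,y)+\kappa|\ell'(z,y)|+L\kappa^2/2$. The shifted Hinge loss is $(1+\kappa-yz)_+$, which gives ii). In iii), $\kappa=0$ almost surely where $y\,w^*(x)<1+\tau$, and $\kappa\le\tau$ almost surely elsewhere. The bound in ii) is therefore zero. ∎

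## Appendix C. Proof of the Lower Bound

Choosing points of nearly maximal volume is a standard device in the theory of widths. See Javanmard and Zhang (2012) for a related argument.

**Proof of Theorem 11.** Put $m=3B$ and $\psi=\Phi/\pi$, which is bounded. If $\psi(\mathcal X)$ spans fewer than $m$ dimensions, take $V$ to be its span. Otherwise choose $x_1,\dots,x_m$ so that the parallelepiped generated by the $\psi(x_i)$ has at least half the supremal volume.

Let $D>0$ be the least distance from one of these vectors to the span of the others, and let $V$ be that span. Replacing that vector by $\psi(x)$ at most doubles the volume, so $r_V(x)\le2D\pi(x)$ for all $x$. It suffices to show that $D\le420\sqrt B$.

*A combination with no good sparse approximation.* Let $A$ be the Gram matrix of the $\psi(x_i)$. Every diagonal entry of $A^{-1}$ is at most $D^{-2}$, so $\operatorname{tr}A^{-1}\le3B/D^2$. The eigenvectors of $A$ with eigenvalue at least $D^2/3$ therefore span a space $E$ of dimension at least $2B$.

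For each $S\subset\{1,\dots,m\}$ of size $B$, choose a $B$-dimensional subspace of $E$ orthogonal to $\mathbb R^S$, and let $\Pi_S$ be the projection onto it. For every $\xi\in\mathbb R^m$ and every $c$ supported on $S$,
$$(\xi-c)^{\mathsf T}A(\xi-c)\ge\frac{D^2}3\|\Pi_S\xi\|^2.$$

Take $\xi$ standard Gaussian. We have $\Pr(\chi_B^2\le aB)\le(ea)^{B/2}$ for $0<a<1$. Hence the probability that $\|\Pi_S\xi\|^2\le B/800$ for some $S$ is at most $8^B(e/800)^{B/2}<1/2$. Markov's inequality gives $\Pr(\|\xi\|_1>6B)<0.4$. We can thus fix $\xi$ with nonzero entries such that $\|\xi\|_1\le6B$ and
$$(\xi-c)^{\mathsf T}A(\xi-c)\ge\frac{D^2B}{2400}\quad\text{whenever }c\text{ has at most }B\text{ nonzero entries}.\tag{5}$$

*The learning problem.* Let $Z=\sum_i|\xi_i|/\pi(x_i)$. Give $x_i$ probability $|\xi_i|/(Z\pi(x_i))$ and label $Y\operatorname{sign}\xi_i$, where $Y=1/\lambda$ for $\ell_1$ loss and $Y=1$ for Hinge loss. Put $h=Z^{-1}\sum_i\xi_i\psi(x_i)$, so that $\|h\|\le1$.

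Both losses satisfy $\ell(z,y_i)\ge Y-z\operatorname{sign}\xi_i$, with equality for $|z|\le Y$. Therefore
$$f(w)\ge Y-\frac{\|h\|^2}{2\lambda}+\frac\lambda2\Big\|w-\frac h\lambda\Big\|^2.$$
Equality holds at $w=h/\lambda$ because $1/\lambda\le Y$, so $w^*=h/\lambda$. Since $\mathbb E\pi=\|\xi\|_1/Z$, inequalities (5) and (4) give
$$\frac{D^2B}{4800\lambda Z^2}\le\mathrm{opt}_B(\mathbb P)\le\frac{36B^2}{\lambda Z^2}.$$
Thus $D^2\le172800B<420^2B$. ∎
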